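# Expected versus Worst-Case Distortion in ℓ_p Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized metric embeddings often promise that no distance shrinks and that each distance is stretched by at most $D$ in expectation. A recent example is the fully dynamic embedding into $\ell_p$ of Banihashem et al. (2025). We ask what this promise implies about the best deterministic embedding of the same metric. For $p\in\{1,\infty\}$ it gives distortion $D$, and we show that for every other $p$ it does not even give $O(D)$. For $\ell_2$ we determine the trade-off up to constant factors. If the aspect ratio is $\Phi$, the distortion that can be guaranteed is $\Theta(\sqrt{D\Phi})$ for $\Phi\le D^3$ and $\Theta(D^2\sqrt{1+\log(\Phi/D^3)})$ otherwise. In particular, expected distortion $1+\epsilon$ does not imply bounded distortion. We also construct $n$-point metrics on which randomness saves a factor of $\Omega(\sqrt{\log n/\log\log n})$, while the saving is never more than $O(\sqrt{\log n})$.

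## 1. Introduction

Metric embeddings replace a complicated distance function by a norm, so that geometric algorithms for search, clustering and partitioning can be applied to it. Their classical measure of quality is *distortion*: the map may not shrink any distance, and we record the largest factor by which it stretches one. Every $n$-point metric embeds into $\ell_p$ with distortion $O(\log n)$ (Bourgain, 1985), and expanders show that this is optimal for $\ell_1$ and $\ell_2$ (Linial et al., 1995).

Work on tree embeddings uses a weaker measure (Bartal, 1996; Fakcharoenphol et al., 2004). The map is random and still may not shrink any distance, but the stretch of each pair is bounded only in expectation. This suffices for optimization problems whose cost is linear in the distances. For trees the relaxation is very powerful: a cycle needs linear distortion, but has constant expected distortion.

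Expected distortion has recently been adopted for normed targets in dynamic graphs. Banihashem et al. (2024) maintain an embedding into $\ell_p$ under edge weight increases. Banihashem et al. (2025) handle both insertions and deletions. They show that the dynamic trees of Forster et al. (2021) are *edge dominant*, meaning that one edge of every path carries a fixed fraction of its length. They then turn these trees into a map to $\ell_p$ that is non-contractive with high probability and has low expected distortion.

In this work we study that guarantee itself, apart from the cost of maintaining it.

> *If a metric has a random non-contractive embedding into $\ell_p$ with expected distortion $D$, how well does it embed into $\ell_p$ deterministically?*

The worst case over all metrics hides this question, since for $\ell_2$ both measures are then $\Theta(\log n)$. There is also reason to expect no gap. Vectors, unlike trees, can be concatenated and averaged, and for $\ell_1$ this removes the randomness at no cost. We show that there is nevertheless a polynomial gap for every $1<p<\infty$, and we determine it for $\ell_2$. To our knowledge, no super-constant gap was previously known.

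### 1.1. Our Results

For a finite metric space $X$, let $c_p(X)$ be its least distortion in $\ell_p$. Let $\bar c_p(X)$ be the least expected distortion of a random non-contractive embedding into $\ell_p$. The *aspect ratio* of $X$ is its largest distance divided by its smallest nonzero distance. We write $\log_+x=\max\{0,\log_2x\}$.

Our main result gives the exact trade-off for $\ell_2$.

**Theorem 1.1.** *For $D,\Phi\ge1$, define*
$$K(D,\Phi)=\min\{D^2,\sqrt{D\Phi}\}\cdot\sqrt{1+\log_+(\Phi/D^3)}.$$

- ***Conversion.*** *If $X$ has aspect ratio at most $\Phi$ and $\bar c_2(X)\le D$, then $c_2(X)=O(K(D,\Phi))$.*
- ***Optimality.*** *Fix $\epsilon>0$. For all $D\ge1+\epsilon$ and $\Phi\ge4D$, some $X$ of aspect ratio at most $\Phi$ has $\bar c_2(X)\le D$ and $c_2(X)=\Omega_\epsilon(K(D,\Phi))$.*

The range $\Phi<4D$ is uninteresting, because a regular simplex already has distortion at most $\Phi$. At $D=1+\epsilon$, the theorem says that the distortion can be as large as $\Theta_\epsilon(\sqrt{\log\Phi})$. Maximizing $K(D,\Phi)/D$ over $D$ shows that the largest ratio $c_2/\bar c_2$ at aspect ratio $\Phi$ is $\Theta(\Phi^{1/3})$, attained at $D=\Phi^{1/3}$.

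The examples behind Theorem 1.1 have very many points. A second construction gives a nearly tight answer in terms of size.

**Theorem 1.2.** *For every sufficiently large $n$, some metric space $X$ with at most $n$ points satisfies*
$$\bar c_2(X)=O\left(\sqrt{\frac{\log n}{\log\log n}}\right),\qquad c_2(X)=\Omega\left(\frac{\log n}{\log\log n}\right).$$
*Conversely, every $n$-point metric space satisfies $c_2(X)=O(\sqrt{\log n})\cdot\bar c_2(X)$.*

Randomness can therefore give a quadratic improvement on a metric that is almost extremal for Bourgain's theorem. The converse part follows directly from Chang et al. (2024). We do not close the remaining factor of $\sqrt{\log\log n}$.

Finally, the gap occurs for all $1<p<\infty$, even for embeddings that pass through edge-dominant trees.

**Theorem 1.3.** *For every integer $N\ge2$, there is a metric space $X$ of aspect ratio $O(N^2)$ with the following properties.*

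- ***Low expected distortion.*** *It embeds non-contractively, with expected distortion at most $2N$, into a random tree that is edge dominant with parameter $1/4$. Moreover, $\bar c_p(X)\le8N$ for all $p$.*
- ***High distortion.*** *For $1<p<\infty$ we have $c_p(X)\ge N^{1+\alpha}/(8p)$, where $\alpha=\min\{1/2,\,1-1/p\}$.*

### 1.2. Overview of Techniques

We first recall why randomness is useless for $\ell_1$ and why the same argument fails for $\ell_2$. We then describe our conversion and the examples that match it.

**Recap of the $\ell_1$ case.** Scale each outcome of the random embedding by its probability and concatenate the results. Distances in the concatenation equal the expected distances, so $c_1=\bar c_1$. For $p=\infty$ both quantities equal $1$.

**Candidate conversions.** In $\ell_2$, concatenation produces the root mean square of the stretch, which the first moment does not control. Truncating distances at a scale $\tau$ helps, but a pair at distance $d$ may still be sent to distance $\sqrt{\tau Dd}$. Averaging the outcomes as vectors has the opposite defect. The average is $D$-Lipschitz, but the outcomes may cancel.

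**Aligning the outcomes.** We use the truncated concatenation as a common reference. Since each outcome is non-contractive, the reference is close to an $O(D)$-Lipschitz function of that outcome. Kirszbraun's theorem supplies this function. All of the resulting maps are close to the reference, so they cannot cancel, and their average is $O(D^2)$-Lipschitz. Averaging Kirszbraun extensions over random Euclidean metrics is an idea of Marcus & Pisier (1984). The closest recent work is that of Naor & Ren (2025), who obtain single-scale embeddings from random partitions and Lipschitz extension.

**Lower bounds.** We construct a set of strings of length $N$ in which any one symbol determines the rough location of the whole string. A random embedding can read one random position. It then pays for a one-symbol change with probability only $1/N$. A spectral gap forces a deterministic embedding to pay a $1/\sqrt N$ fraction of the same amount. To make this loss accumulate over many scales, we combine several such sets through a homology cover modulo 3. To reduce the number of points, we let the symbols name local charts of a flat torus.

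## 2. Preliminaries

**Notation.** We write $[k]=\{1,\dots,k\}$ and use $\|\cdot\|$ for the Euclidean norm. The vectors $e_a$ form a standard basis indexed by the relevant finite set, and $\oplus$ denotes concatenation. The Hamming distance between strings is $h(\cdot,\cdot)$. A *step* of a Markov chain is a pair of consecutive states. In expectations, the first state has the stationary distribution.

**Embedding.** A map $\rho:(X,d)\to\ell_p$ is *non-contractive* if $\|\rho(u)-\rho(v)\|_p\ge d(u,v)$ for all $u,v$. Thus $c_p(X)$ is the least Lipschitz constant of such a map. The quantity $\bar c_p(X)$ is the infimum of all $D$ for which some distribution over such maps satisfies
$$\mathbb E\|\rho(u)-\rho(v)\|_p\le D\,d(u,v)\quad\text{for all }u,v.\tag{1}$$
Applying Carathéodory's theorem to the vector of pairwise distances, we may assume that the distribution has finite support.

If a random map is non-contractive only with probability $1-\delta$, conditioning on that event increases $D$ by a factor of at most $1/(1-\delta)$. For $p=2$, each outcome can be moved to $O(\log n)$ dimensions at the cost of a factor $2$ (Johnson & Lindenstrauss, 1984). For $\ell_2$, our definition therefore agrees with the guarantee of Banihashem et al. (2025) up to constants.

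**Truncation.** For $\tau>0$, let $T_\tau(s)=\tau\sqrt{1-e^{-s^2/\tau^2}}$. This function is increasing. It is also concave, since $T_\tau'(s)^2=ue^{-u}/(e^u-1)$ with $u=s^2/\tau^2$. It satisfies
$$\tfrac34\min\{s,\tau\}\le T_\tau(s)\le\min\{s,\tau\}.\tag{2}$$
The Gaussian kernel is positive definite (Schoenberg, 1938), so there is a map $\psi_\tau:\ell_2\to\ell_2$ with $\|\psi_\tau(x)-\psi_\tau(y)\|=T_\tau(\|x-y\|)$.

**Known results.** We use the following theorems.

1. A 1-Lipschitz map from a subset of a Hilbert space into a Hilbert space has a 1-Lipschitz extension to the whole space (Kirszbraun, 1934).
2. Let $\varphi$ be a Hilbert-valued function of independent variables, and let $\varphi^{(i)}$ be its value after variable $i$ is resampled. Then $\mathbb E\|\varphi-\mathbb E\varphi\|^2\le\frac12\sum_i\mathbb E\|\varphi-\varphi^{(i)}\|^2$. This is the Efron–Stein inequality (Steele, 1986), summed over coordinates.
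3. Every $n$-point subset of $\ell_1$ embeds into $\ell_2$ with distortion $O(\sqrt{\log n})$ (Chang et al., 2024).

## 3. Deterministic Embedding

In this section we describe the conversion in Theorem 1.1. Scale $X$ so that its nonzero distances lie in $[1,\Phi]$. Let $\rho_1,\dots,\rho_k$ be non-contractive maps into $\ell_2$, with probabilities $\pi_1,\dots,\pi_k$, that satisfy (1). The *reference map* at scale $\tau$ is
$$g_\tau(u)=\bigoplus_{i\in[k]}\sqrt{\pi_i}\,\psi_\tau(\rho_i(u)).$$
The next lemma aligns each outcome with the reference. We prove it in Section 4.

**Lemma 3.1.** *For every $\tau>0$ and $i\in[k]$, there is a map $g_{\tau,i}$ from $X$ to the target space of $g_\tau$ such that, for all $u,v\in X$,*
$$\|g_{\tau,i}(u)-g_\tau(u)\|\le\tau/8,\qquad\|g_{\tau,i}(u)-g_{\tau,i}(v)\|\le\sqrt8\,D\,\|\rho_i(u)-\rho_i(v)\|.$$

One reference map handles all distances up to $D^3$. Each larger scale is handled by an average of aligned outcomes.

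**Algorithm 1: Removing the randomness.**

1. If $\Phi\le D^3$, return $f=\frac43g_\Phi$.
2. Let $S=\{2^jD^3: j\ge0,\ 2^jD^3\le\Phi\}$.
3. For each $\tau\in S$, set $\tilde g_\tau=\sum_i\pi_ig_{\tau,i}$.
4. Return $f=4\left(g_{D^3}\oplus\bigoplus_{\tau\in S}\tilde g_\tau\right)$.

## 4. Analysis

In this section we prove the upper bounds in Theorems 1.1 and 1.2. From (1), (2), non-contractivity and $\min\{s,\tau\}^2\le\tau s$, we obtain
$$\tfrac34\min\{d(u,v),\tau\}\le\|g_\tau(u)-g_\tau(v)\|\le\sqrt{\tau D\,d(u,v)}.\tag{3}$$

*Proof of Lemma 3.1.* Consider the points $x_u=\sqrt8D\rho_i(u)\oplus\frac\tau8e_u$. For $u\ne v$, (3), non-contractivity and the AM–GM inequality give
$$\|g_\tau(u)-g_\tau(v)\|^2\le\tau D\|\rho_i(u)-\rho_i(v)\|\le8D^2\|\rho_i(u)-\rho_i(v)\|^2+\frac{\tau^2}{32}=\|x_u-x_v\|^2.$$
By Kirszbraun's theorem, $x_u\mapsto g_\tau(u)$ extends to a 1-Lipschitz map $G$. Set $g_{\tau,i}(u)=G(\sqrt8D\rho_i(u)\oplus0)$. Both claims follow because $G$ is 1-Lipschitz. □

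**Upper bound on distances.** Nonzero distances are at least $1$, so (3) shows that $g_\tau$ is $\sqrt{\tau D}$-Lipschitz. This gives the required bound when $\Phi\le D^3$, and shows that $g_{D^3}$ is $D^2$-Lipschitz. By Lemma 3.1 and (1),
$$\|\tilde g_\tau(u)-\tilde g_\tau(v)\|\le\sqrt8D\sum_i\pi_i\|\rho_i(u)-\rho_i(v)\|\le\sqrt8D^2d(u,v).$$
For $\Phi>D^3$, the Lipschitz constant of $f$ is therefore at most $4D^2\sqrt{1+8|S|}$, where $|S|\le1+\log_2(\Phi/D^3)$.

**Non-contractivity.** Pairs with $d(u,v)\le\min\{\Phi,D^3\}$ are covered by (3). For any other pair, choose $\tau\in S$ with $\tau\le d(u,v)<2\tau$. The map $\tilde g_\tau$ is pointwise within $\tau/8$ of $g_\tau$, so
$$\|\tilde g_\tau(u)-\tilde g_\tau(v)\|\ge\tfrac34\tau-\tfrac14\tau\ge\tfrac14d(u,v).$$
This proves the first part of Theorem 1.1.

**Dependence on $n$.** The metric $\sum_i\pi_i\|\rho_i(u)-\rho_i(v)\|$ lies between $d$ and $Dd$. It embeds isometrically into $\ell_1$, because every finite Euclidean metric does. The theorem of Chang et al. (2024) now gives $c_2(X)=O(D\sqrt{\log n})$, which is the converse part of Theorem 1.2.

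## 5. Lower Bound

In this section we prove the second part of Theorem 1.1. The examples for Theorems 1.3 and 1.2 are in Appendix B. The former is a short single-scale version of the argument below.

**Definition 5.1 (antipodal systems).** An *$(N,\zeta)$-system* consists of a finite set $Y$ of strings of length $N$, an involution $\sigma$ of $Y$ that preserves Hamming distance, a pseudometric $\Delta\le1$ on $Y$, and a reversible Markov chain on $Y$ that commutes with $\sigma$. We require the following.

1. For all $y$ we have $\Delta(y,\sigma y)=1$. If $y$ and $y'$ agree in some position, then $\Delta(y,y')\le\zeta$.
2. A step changes at most one symbol. The chain is irreducible, has positive holding probabilities, and has a positive semidefinite transition operator.
3. Every $\varphi:Y\to\mathbb C$ that is *odd*, meaning $\varphi\circ\sigma=-\varphi$, satisfies $\mathbb E|\varphi(y)|^2\le N\,\mathbb E|\varphi(y)-\varphi(y')|^2$, where $(y,y')$ is a step.

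**Lemma 5.2.** *An $(N,\zeta)$-system exists for every integer $N\ge2$ and every $\zeta\in(0,1/4]$.*

We prove this lemma in Appendix C. Here we use it to obtain the following statement.

**Lemma 5.3.** *Let $a>0$ and $D\ge1+4a$, and let $L\ge1$ be an integer. There is a finite metric space $X$ of aspect ratio at most $2^{L+1}D\lceil a\rceil^2$ with $\bar c_2(X)\le D$ and $c_2(X)\ge Da\sqrt L/28$.*

*Proof.* For $j\in[L]$, put $N_j=\lceil a\rceil^24^j$ and $R_j=a\sqrt{N_j}$. Let $\mu=\min\{1,R_1\}$ and $\zeta=\mu/(4DR_L)$. Take an $(N_j,\zeta)$-system $(Y_j,\sigma_j,\Delta_j)$ for each $j$, and let $P_j$ be its transition operator.

**The points.** On $Y=\prod_jY_j$, run all the chains simultaneously and independently. This chain is irreducible because the holding probabilities are positive. It commutes with the group $\Gamma\cong\mathbb Z_2^L$ generated by the $\sigma_j$.

Let $G$ be the graph whose vertices are the $\Gamma$-orbits $[y]$, with two distinct orbits adjacent if a step joins them. This graph is connected. Orient its edges and fix a vertex $o$. Let $\partial:\mathbb Z_3^{E(G)}\to\mathbb Z_3^{V(G)}$ be the linear map sending each edge to its head minus its tail. Define
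$$X=\{(y,w)\in Y\times\mathbb Z_3^{E(G)}:\ \partial w=\mathbf 1_{[y]}-\mathbf 1_o\}.$$
For each $y$, the admissible vectors $w$ form a coset of $\ker\partial$.

To sample a *step of $X$*, take a step $(y,y')$ of $Y$ and a uniform admissible $w$. Obtain $w'$ by adding to $w$ the signed edge from $[y]$ to $[y']$, or zero if the orbits coincide.

For any two points $x=(y,w)$ and $x'=(y',w')$, write $t=h(w,w')$ and $h_j=h(y_j,y'_j)$. We claim that
$$h_j<N_j\quad\Longrightarrow\quad h_j\le t.\tag{4}$$
The entries of $\partial(w'-w)=\mathbf 1_{[y']}-\mathbf 1_{[y]}$ sum to zero on each component of the spanning subgraph formed by the support of $w'-w$. So $[y]$ and $[y']$ are joined by a path with at most $t$ edges. Lifting this path to steps of $Y$ gives $\min\{h_j,h(y_j,\sigma_jy'_j)\}\le t$. If $h_j<N_j$, then $h(y_j,\sigma_jy'_j)=N_j$, since otherwise property 1 would give $1\le2\zeta$. This proves (4).

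**The random map.** Choose a uniform position $i_j\in[N_j]$ for each $j$. Encoding symbols by scaled basis vectors gives a map $\rho:X\to\ell_2$ with
$$\|\rho(x)-\rho(x')\|^2=t+\sum_jR_j^2\,\mathbf 1\{y_j[i_j]\ne y'_j[i_j]\}.$$
Let $\bar d(x,x')=\mathbb E\|\rho(x)-\rho(x')\|$ and $s=\big(t+\sum_{j:h_j=N_j}R_j^2\big)^{1/2}$. Every outcome satisfies $\|\rho(x)-\rho(x')\|\ge s$. By (4), we have $s\ge\mu$ whenever $x\ne x'$. Using (4) again and summing two geometric series,
$$\bar d(x,x')\le s+\sum_{j:h_j<N_j}\frac{R_jh_j}{N_j}\le s+a\sum_j\min\Big\{\sqrt{N_j},\frac t{\sqrt{N_j}}\Big\}\le s+4a\sqrt t\le Ds.\tag{5}$$
For a step of $X$ we have $t\le1$ and $h_j\le1$, so $\bar d(x,x')\le1+\sum_jR_j/N_j\le2$.

**The metric.** Let $T=T_{R_L}$ and define
$$d(x,x')=\max\Big\{\frac{T(\bar d(x,x'))}D,\ \max_j\frac{R_j}2\Delta_j(y_j,y'_j)\Big\}.$$
This is a metric, since $T$ is concave and increasing with $T(0)=0$. For distinct points, the first term is at least $3\mu/(4D)$. The term with index $j$ is smaller than this unless $h_j=N_j$. All distances are at most $R_L$, so the aspect ratio is at most $2DR_L/\mu\le2^{L+1}D\lceil a\rceil^2$. Letting $\Gamma$ act on the $y$-coordinate, we also have
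$$d(x,x')\le2/D\ \text{ for every step},\qquad d(x,\sigma_jx)\ge R_j/2\ \text{ for every }x.\tag{6}$$

**Expected distortion.** Consider $\psi_{R_L}\circ\rho$, whose distances are $T(\|\rho(x)-\rho(x')\|)$. By Jensen's inequality, their expectation is at most $T(\bar d)\le Dd$. By (5) and concavity, they are always at least $T(\bar d/D)\ge T(\bar d)/D$. If $h_j=N_j$, they are also at least $T(R_j)\ge R_j/2$. Every outcome is therefore non-contractive, and $\bar c_2(X)\le D$.

**Worst-case distortion.** We show that every $f:X\to\mathbb C$ satisfies
$$\sum_j\frac1{N_j}\mathbb E|f(x)-f(\sigma_jx)|^2\le48\,\mathbb E|f(x)-f(x')|^2,\tag{7}$$
where $(x,x')$ is a step of $X$. The abelian group $\Gamma\times\ker\partial$ acts on $X$, with the second factor translating $w$. Both quadratic forms in (7) are invariant under this action. It thus suffices to treat a function $f$ that transforms by a single character.

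For such an $f$, each $\sigma_j$ multiplies $f$ by $\pm1$, and each element of $\ker\partial$ multiplies it by a cube root of unity. If all the signs are positive, the left side of (7) is zero. Otherwise let $j$ be the first index with a negative sign. The left side is then at most $\frac{16}{3N_j}\mathbb E|f|^2$.

The map $\Psi(re^{i\theta})=re^{3i\theta}$ is odd, is 3-Lipschitz, and preserves absolute values. It is unchanged when its argument is multiplied by a cube root of unity. Hence $\Psi\circ f$ is a function $\varphi(y)$ of $y$ alone, and it is odd in $y_j$. Since $0\preceq P_l\preceq I$ for all $l$, we have $\bigotimes_lP_l\preceq P_j\otimes I$. Applying property 3 with the other factors fixed gives
$$9\,\mathbb E|f(x)-f(x')|^2\ge\mathbb E|\varphi(y)-\varphi(y')|^2\ge2\langle\varphi,(I-P_j\otimes I)\varphi\rangle\ge\frac{\mathbb E|f|^2}{N_j}.$$
This proves (7).

Now let $f:X\to\ell_2$ be non-contractive and $\lambda$-Lipschitz. Summing (7) over coordinates and using (6) gives $La^2/4\le48(2\lambda/D)^2$. Thus $\lambda\ge Da\sqrt L/28$. □

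*Proof of the second part of Theorem 1.1.* Apply Lemma 5.3 with
$$a=\min\Big\{\frac{D-1}4,\Big\lfloor\sqrt{\Phi/(4D)}\Big\rfloor\Big\},\qquad L=\Big\lfloor\log_2\frac{\Phi}{2D\lceil a\rceil^2}\Big\rfloor.$$
Since $\lceil a\rceil^2\le\Phi/(4D)$, we have $L\ge1$. The aspect ratio is at most $\Phi$ by the choice of $L$. Moreover, $a=\Omega_\epsilon(\min\{D,\sqrt{\Phi/D}\})$, and $\lceil a\rceil\le D$ gives $L=\Omega(1+\log_+(\Phi/D^3))$. Hence $Da\sqrt L=\Omega_\epsilon(K(D,\Phi))$. □

## 6. Conclusion

We showed that non-contractivity with low expected distortion is a strictly weaker guarantee than low distortion in $\ell_p$ exactly when $1<p<\infty$. For $\ell_2$, we determined the cost of removing the randomness up to constants in terms of the aspect ratio, and up to a factor of $\sqrt{\log\log n}$ in terms of size. Closing this last gap, and finding the exact trade-off for $p\ne2$, remain open.

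## Impact Statement

This work is theoretical. It clarifies what a common guarantee for randomized embeddings implies, and we foresee no direct societal risk.

## A. Further Related Work

**Random partitions and extension.** Lee & Naor (2005) derive Lipschitz extension theorems from random partitions. Naor & Ren (2025) bound Euclidean distortion using separating partitions together with extension. Aliaga & Medina (2026) study the relation between separating partitions, Nagata dimension and random tree embeddings. Our conversion starts from arbitrary random Euclidean maps and does not assume any partitions.

**Other averaged guarantees.** Matoušek & Rabinovich (2001) study averages of non-*expansive* maps into the line. There the upper bound holds for every outcome and the lower bound holds in expectation, which is the reverse of our setting.

**Sources of the constructions.** Antipodal systems are modeled on down-up walks on high-dimensional expanders (Dinur & Kaufman, 2017), although we build them directly. Homology covers were used to produce Hilbert embeddings by Arzhantseva et al. (2012) and, for general moduli, by Khukhro (2014). Fourier lower bounds for quotients and flat tori are due to Khot & Naor (2006). The use of a squared bump function to choose nearby centers follows Kindler et al. (2008).

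## B. Omitted Proofs

### B.1. Proof of Theorem 1.3

Take an $(N,N^{-2})$-system, and let $X=Y$ with the metric $d=h/N+N\Delta$. Nonzero distances lie in $[1/N,N+1]$. If two strings agree in some position, then $d\le(h+1)/N\le1$. In particular, every step has length at most $2/N$.

**Expected distortion.** Choose $i\in[N]$ uniformly. Build a tree whose root has one child for each symbol, joined by an edge of weight $N/2$. Attach each string $y$ to the child $y[i]$ by an edge of weight $1/2$. Every path has at most four edges, so the tree is edge dominant with parameter $1/4$.

Distinct strings have tree distance $1$ if they agree at position $i$, and $N+1$ otherwise. This is always at least $d$, and its expectation is $1+h\le2Nd$. Under the map $y\mapsto(N+1)e_{y[i]}\oplus e_y$, each $\ell_p$ distance is between one and four times the tree distance. Hence $\bar c_p(X)\le8N$.

**Worst-case distortion.** We use the extrapolation argument of Matoušek (1997). Let $\varphi:Y\to\mathbb R$ be odd. Put $A=(\mathbb E|\varphi(y)|^p)^{1/p}$ and $B=(\mathbb E|\varphi(y)-\varphi(y')|^p)^{1/p}$, and apply property 3 to $\chi=\operatorname{sign}(\varphi)|\varphi|^{p/2}$.

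- If $p\le2$, then $|\chi(y)-\chi(y')|^2\le2|\varphi(y)-\varphi(y')|^p$. So $A^p\le2NB^p$.
- If $p>2$, then $|\chi(y)-\chi(y')|\le\frac p2\max\{|\varphi(y)|,|\varphi(y')|\}^{p/2-1}|\varphi(y)-\varphi(y')|$. Hölder's inequality gives $A^p\le\frac12p^2NA^{p-2}B^2$.

In both cases $A\le2pN^{1-\alpha}B$. Summing $p$-th powers extends this inequality to odd maps into $\ell_p$.

Let $f:X\to\ell_p$ be non-contractive and $\lambda$-Lipschitz. The odd map $f-f\circ\sigma$ has norm at least $N$ everywhere, and it changes by at most $4\lambda/N$ in a step. Thus $N\le8p\lambda N^{-\alpha}$. □

### B.2. Proof of Theorem 1.2

The converse part was proved in Section 4. Let $m$ be a sufficiently large even integer. It suffices to construct $X$ with
$$|X|\le e^{O(m\log m)},\qquad\bar c_2(X)=O(\sqrt m),\qquad c_2(X)=\Omega(m).$$
We begin with a standard averaging argument for lattices (Loeliger, 1997). Choose a prime $Q\in[m^{30},2m^{30}]$ and put $\eta=Q^{-1/2}$.

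**Lemma B.1.** *There is a lattice $\Lambda\subseteq\eta\mathbb Z^m$ of covolume $1$ such that all nonzero vectors of $\Lambda$ and of its dual $\Lambda^*$ are longer than $\sqrt m/10$.*

*Proof.* Let $C\subseteq\mathbb F_Q^m$ be a uniformly random subspace of dimension $m/2$, and let $\Lambda_C=\eta\{x\in\mathbb Z^m:x\bmod Q\in C\}$. This lattice has covolume $1$, and its dual is $\Lambda_{C^\perp}$. By comparing volumes, the number of integer vectors of norm at most $\sqrt{Qm}/10$ is at most
$$\big(\sqrt{2\pi e}\,(\sqrt Q/10+1/2)\big)^m\le(\sqrt Q/2)^m.$$
Each nonzero such vector is nonzero modulo $Q$. It therefore lies in $C$ with probability at most $Q^{-m/2}$, and likewise for $C^\perp$. The total failure probability is at most $2^{1-m}<1$. □

Let $Z=\mathbb R^m/\Lambda$, and let $|\cdot|_1$ and $|\cdot|_2$ denote the least $\ell_1$ and $\ell_2$ norms of a representative. The *grid* is $\eta\mathbb Z^m/\Lambda$, which has $\eta^{-m}$ points. Set $r=\sqrt m/50$ and $r'=r+\eta\sqrt m\le\sqrt m/40$.

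The next lemma assigns to each point of $Z$ a random nearby center from a short list. The distribution of the center changes slowly in every direction.

**Lemma B.2.** *There are centers $c_1,\dots,c_J\in Z$ and probability distributions $p_z$ on $[J]$, continuously differentiable in $z\in Z$, with the following properties.*

1. *Each grid point has at most $5m^{14}$ centers within $|\cdot|_2$-distance $r'$.*
2. *If $p_z(j)>0$, then $|z-c_j|_2<r$.*
3. *For $j\sim p_z$, the vector $\nabla_z\log p_z(j)$ has mean zero and covariance at most $C_0I$, where $C_0$ is an absolute constant.*

*Proof.* Let $\beta(x)=\max\{0,1-\|x\|^2/r^2\}^2$. The ball of radius $r'$ injects into $Z$, so we may regard $\beta$ as a function on $Z$. For large $m$, both $\beta$ and $\nabla\beta$ are bounded by $1$ in norm and are 1-Lipschitz. Let $V\le1$ be the volume of the ball of radius $r$, and let $k=m/2$. Radial integration gives
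$$B:=\int\beta^2=\frac{24V}{(k+1)(k+2)(k+3)(k+4)}\ge\frac V{m^4},\qquad\int\|\nabla\beta\|^2=\frac{4k(k+4)}{3r^2}B.$$
By symmetry, $\int\nabla\beta\,\nabla\beta^\top=\gamma BI$ with $\gamma=O(1)$.

Choose $J=\lceil m^{10}/B\rceil$ independent uniform centers, and put $s=JB\in[m^{10},2m^{10}]$. With $\beta_j(z)=\beta(z-c_j)$, define
$$W(z)=\sum_j\beta_j(z)^2,\qquad S(z)=\sum_j\nabla\beta_j(z)\nabla\beta_j(z)^\top.$$
Their means are $s$ and $\gamma sI$.

Fix a grid point $z$. The expected number of centers within distance $r'$ of $z$ is $JV(1+50\eta)^m\le4m^{14}$. This count, the value $W(z)$, and each entry of $S(z)$ are sums of independent variables in $[-1,1]$ with total variance at most $4m^{14}$. By Bernstein's inequality, each deviates from its mean by more than $m^8$ with probability $e^{-\Omega(m^2)}$. The grid has $e^{O(m\log m)}$ points, so we can fix centers for which no such deviation occurs. This gives property 1.

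An arbitrary $z$ is within $\eta\sqrt m$ of a grid point. Moving to that point changes $W$ and each entry of $S$ by at most $5m^{14}\cdot2\eta\sqrt m\le1$. Hence $W\ge s/2$ and $S\preceq(\gamma+1)sI$ everywhere.

Set $p_z(j)=\beta_j(z)^2/W(z)$, which satisfies property 2. The vector $\nabla\log p_z(j)$ equals $2\nabla\beta_j/\beta_j$ minus its mean. Its covariance is therefore at most $4S/W\preceq8(\gamma+1)I$. □

**The metric.** Let $X$ consist of all pairs $(z,y)$ in which $z$ is a grid point and $y\in[J]^m$ satisfies $|z-c_{y[i]}|_2\le r'$ for every $i$. Then $|X|\le\eta^{-m}(5m^{14})^m=e^{O(m\log m)}$. For two points $(z,y)$ and $(z',y')$, define
$$d=\ell+\frac h{\sqrt m},\qquad\text{where }\ell=\min\{|z-z'|_1,m\}\text{ and }h=h(y,y').$$

**Expected distortion.** If $|z-c|_2\le r'$, let $v(z,c)\in\mathbb R^m$ be the shortest representative of $z-c$. For two such points $z,z'$, the vector $v(z,c)-v(z',c)$ has norm at most $\sqrt m/20$. By Lemma B.1, this norm equals $|z-z'|_2$. Choose $i\in[m]$ uniformly and set
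$$\rho(z,y)=\Big(\sqrt m\,v(z,c_{y[i]})\oplus m\,e_{y[i]}\Big)\oplus\Big(e_{y[1]}\oplus\dots\oplus e_{y[m]}\Big).$$
If $y[i]=y'[i]$, the first brackets are at distance $\sqrt m\,|z-z'|_2$, which lies in $[\ell,\sqrt m\,\ell]$. Otherwise they are at a distance in $[m,2m]$, and this case has probability $h/m$. The second brackets are at distance $\sqrt{2h}$, which lies in $[h/\sqrt m,2h]$.

The total distance is therefore always at least $d/\sqrt2$. Its expectation is at most $\sqrt m\,\ell+4h\le4\sqrt m\,d$. Hence $\bar c_2(X)\le6\sqrt m$.

**Worst-case distortion.** Let $f:X\to\ell_2$ be 1-Lipschitz. We show that $f$ shrinks some distance by a factor of $\Omega(m)$.

For each $y$, extend $f(\cdot,y)$ multilinearly to every grid cell whose corners $z$ all satisfy $(z,y)\in X$. Inside such a cell, each partial derivative has norm at most $1$. Let $P_z(y)=\prod_ip_z(y[i])$. If $z$ is in the closure of $\{z:P_z(y)>0\}$, then by the choice of $r'$ the extension is defined on every cell containing $z$. Hence
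$$F(z)=\sum_yP_z(y)f(z,y)$$
is a well-defined Lipschitz function on $Z$.

Fix $z$ and sample $y\sim P_z$. The value $f(z,y)$ is a convex combination of values at corners, with coefficients that do not depend on $y$. Resampling one symbol thus changes it by at most $1/\sqrt m$. The Efron–Stein inequality gives
$$\mathbb E_y\|f(z,y)-F(z)\|^2\le1.\tag{8}$$

Let $\xi=\nabla_z\log P_z(y)$. By Lemma B.2 and independence, $\xi$ has mean zero and covariance at most $C_0mI$. The gradient of the nonnegative function $P_z(y)$ vanishes wherever the function does. So for almost every $z$ and every $l\in[m]$,
$$\partial_lF=\mathbb E_y[\partial_lf]+\mathbb E_y[\xi_l\,(f-F)].$$
For a scalar random variable $g$, Cauchy–Schwarz gives
$$\|\mathbb E[g\xi]\|^2=\sup_{\|u\|=1}\big(\mathbb E[g\langle u,\xi\rangle]\big)^2\le C_0m\,\mathbb Eg^2.$$
Applying this to each coordinate of $f-F$ and using (8), we obtain
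$$\sum_l\|\partial_lF\|^2\le2m+2C_0m.$$

Let $F_0=\int_ZF$. The frequencies of $F$ lie in $\Lambda^*$, so Parseval's identity and Lemma B.1 give
$$\int_Z\|F-F_0\|^2\le\frac{100}{4\pi^2m}\int_Z\sum_l\|\partial_lF\|^2=O(1).\tag{9}$$

Now sample $z\in Z$ uniformly and $y\sim P_z$. Let $x=(\hat z,y)\in X$, where $\hat z$ is a nearest grid point to $z$. Both $|z-\hat z|_1$ and $\|f(z,y)-f(x)\|$ are at most $\eta m\le1$. By (8) and (9), two independent samples satisfy $\mathbb E\|f(x)-f(x')\|=O(1)$.

On the other hand, the $\ell_1$ ball of radius $m/12$ has volume $(m/6)^m/m!\le(e/6)^m\le1/2$. Since $Z$ has volume $1$, we get $\mathbb E\,d(x,x')\ge\frac12(m/12-2)$. Some pair is therefore shrunk by a factor of $\Omega(m)$, and $c_2(X)=\Omega(m)$. □

## C. Constructing Antipodal Systems

In this section we prove Lemma 5.2. Each string consists of $N$ noisy observations of a hidden point. Section C.1 gives the construction and checks properties 1 and 2. Section C.2 shows that property 3 holds once the hidden point has enough coordinates.

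### C.1. Construction

Let $q=\lceil2/\zeta\rceil$, and let $M$ be an integer to be chosen below. Give $\mathbb Z_{2q}^M$ the metric that takes the maximum of the cyclic distances of the coordinates. Let $H$ be the subgroup of all vectors $qs$ with $s\in\{0,1\}^M$ of even weight. The alphabet is $\mathbb Z_{2q}^M/H$, with the quotient metric $\delta\le q$. Translation by $qe_1$ is an involution of the alphabet that moves every symbol by exactly $q$. Let $\sigma$ apply this translation to all symbols of a string.

Sample $z\in\mathbb Z_{2q}^M$ and $b_1,\dots,b_N\in\{0,1\}^M$ uniformly and independently. We say that $z$ *generates* the string
$$y=(z+b_1+H,\dots,z+b_N+H).$$
Let $Y$ be the set of strings that can arise. Obtain $y'$ by resampling $b_i$ for a uniform $i\in[N]$. The law of $(y,y')$ is symmetric and $\sigma$-invariant, so it defines a reversible chain that commutes with $\sigma$. Put $\Delta(y,y')=\delta(y[1],y'[1])/q$.

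We have $\Delta(y,\sigma y)=1$. Any two symbols of one string are within distance $1$, so strings that agree in some position have $\Delta\le2/q\le\zeta$. This is property 1.

A step changes at most one symbol, and holding probabilities are positive. The strings generated by a fixed $z$ are connected by steps. For $b\in\{0,1\}^M$, the points $z$ and $z+b$ generate a common constant string, so the chain is irreducible. Finally, $y$ and $y'$ are independent and identically distributed given $i$, $z$ and $(b_l)_{l\ne i}$. Hence $\mathbb E[\varphi(y)\overline{\varphi(y')}]\ge0$ for every $\varphi$. This is property 2.

### C.2. Proof of Lemma 5.2

It remains to choose $M$ so that property 3 holds. Consider first one coordinate, without the quotient. Thus $z\in\mathbb Z_{2q}$, the $b_i$ are bits, and we observe the tuple $(z+b_1,\dots,z+b_N)$. Call a function of the tuple, or of $z$, *odd* if adding $q$ to all its arguments negates it. Let $U$ map an odd function $\varphi$ of the tuple to the odd function $z\mapsto\mathbb E[\varphi\mid z]$.

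We claim that the $L_2$ operator norm $\kappa$ of $U$ is less than $1$. If $\|U\varphi\|=\|\varphi\|$, then $\varphi$ equals $U\varphi(z)$ on every tuple generated by $z$. The tuple $(z+1,\dots,z+1)$ is generated by both $z$ and $z+1$, so $U\varphi$ is constant. Being odd, it is zero, and so is $\varphi$. The spaces are finite-dimensional, so $\kappa<1$. Choose $M$ with $\kappa^{2M}\le1/2$.

Now let $\varphi:Y\to\mathbb C$ be odd, and view it as a function of the $M$ independent one-coordinate tuples. Since $qe_l-qe_1\in H$ for every $l$, it is odd in each of these tuples separately. It thus lies in the $M$-th tensor power of the space of odd functions, on which conditioning on $z$ acts as $U^{\otimes M}$. Therefore
$$\mathbb E\big|\mathbb E[\varphi\mid z]\big|^2\le\kappa^{2M}\,\mathbb E|\varphi|^2\le\tfrac12\mathbb E|\varphi|^2.$$
Applying the Efron–Stein inequality to $b_1,\dots,b_N$ gives
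$$\tfrac12\mathbb E|\varphi|^2\le\mathbb E\operatorname{Var}(\varphi\mid z)\le\tfrac N2\,\mathbb E|\varphi(y)-\varphi(y')|^2,$$
which is property 3. □
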